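# Sharpening LMN at every level

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be computed by a circuit of fixed depth $d\ge 2$ and size $M$. Improving on Linial, Mansour and Nisan and on Håstad, Tal bounded the Fourier mass of $f$ on sets of size at least $t$ by $2^{-\Omega(t/\log^{d-1}M)}$. For all $M$ and all $t\ge1$ we prove the bound
$$4\cdot 2^{-(1-\delta)t/k^{d-1}},\qquad k=\max\bigl(k_0,\log (M/t)\bigr),$$
where $\delta>0$ is arbitrary and $k_0$ depends only on $d$ and $\delta$. When $M/t$ and $t/\log^{d-1}(M/t)$ both tend to infinity, this exponent is within a factor $\log 3+o(1)$ of the best possible. In the same range we determine the exponent asymptotically for a single Fourier coefficient, and hence for the correlation with parity.

Keywords: Constant depth circuits, discrete Fourier transform, switching lemma.

## 1 Introduction

Much of what is known about small-depth circuits comes from random restrictions and the switching lemma [3]. Linial, Mansour and Nisan [9] used these tools to show that such circuits have little Fourier mass on large sets, and hence can be learned. For depth $d$ and size $M=2^s$ they bound the mass on sets of size at least $t$ by $2^{s-\Omega(t^{1/d})}$.

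Håstad [4] improved this to $2^{-\Omega(t/s^{d-1})}$ for $t\le s^d$ and to $2^{-\Omega((t/s)^{1/(d-1)})}$ for larger $t$. Building on [5], Tal [14] showed that the first of these bounds holds for every $t$. A version for formulas is given in [2].

More is known about the single coefficient that measures correlation with the parity of all $n$ inputs. Impagliazzo, Matthews and Paturi [7] bound it by $2^{-n/O(\log(M/n)+d\log d)^{d-1}}$. Hirahara [6] obtains the leading constant 1 for CNFs with one-sided error.

We improve Tal's bound in two ways for every fixed $d$, with no restriction on $t$.

* The quantity $\log M$ is replaced by $\log(M/t)$, or by a constant if that is larger. For example, if $M=O(t)$ the mass is $2^{-\Omega(t)}$, where the previous bound was $2^{-\Omega(t/\log^{d-1}t)}$.
* The unspecified constant in the exponent is replaced by $1-o(1)$ as $M/t\to\infty$.

For a single coefficient the constant 1 is optimal. For the total mass we only show that the optimal constant lies between 1 and $\log 3$. Our constant $k_0$ grows very quickly with $d$, and we claim nothing for growing depth.

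The switching lemma loses a constant factor at each level of the circuit. It asks for exact certificates, and exact certificates really are too large. We use certificates that are allowed to fail on a sparse collection of sets. Their size can be controlled with no asymptotic loss by the coding argument of Paturi, Pudlák and Zane [12].

A gate has large certificates with small probability, but for large $t$ this probability is far above the bound we want. We therefore charge the exceptional event to the quantity being estimated. Each gate then costs a factor close to 1 at each stage, which is the source of $\log(M/t)$.

Several ingredients come from earlier work. Conditioning on events that are preserved when variables are fixed is from [3], and the exploration of clauses follows Razborov [13]. Higher derivatives are used as in [14]. Our certificates are close to the robust sunflowers of [1] and to the $p$-limits of [8], and we obtain them from the theorem of Park and Pham [11]. The inclusion–exclusion in Section 3 is in the spirit of the Lyubeznik resolution [10].

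Section 2 contains definitions. Section 3 treats a gate whose inputs have small certificates. Section 4 reduces the general case to this one by means of a switching lemma, which is proved in Section 5. Section 6 gives circuits showing how close the bounds are to optimal.

## 2 Preliminaries

Logarithms are to base 2. Circuits have $\wedge$-gates and $\vee$-gates of unbounded fanin, and their inputs are literals. Size is the number of gates.

We identify an $\wedge$-gate with the $0/1$ function it computes, and an $\vee$-gate with the negation of the function it computes. Every gate $g$ is then a conjunction of literals and of lower gates, plain or negated. Substituting repeatedly for the plain ones gives
$$1-g=\gamma_1\vee\dots\vee\gamma_r, \tag{1}$$
where each $\gamma_i$ is a literal or a gate of smaller depth. We call the $\gamma_i$ the *children* of $g$.

### 2.1 Restrictions

We identify a restriction $\rho$ with the subcube of inputs consistent with it, and write $\rho^*$ for its set of free variables. A point is a subcube with no free variables. We use the following notation.

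* $\rho+V$ is obtained from $\rho$ by freeing the variables in $V$.
* $\rho[b]$ is the set of points of $\rho$ that agree with the partial assignment $b$.
* $x^v$ is the point $x$ with the variable $v$ flipped.

A *$p$-random* subset contains each element independently with probability $p$. We write $\rho'\sim R_p(\rho)$ if $\rho'=x+V$, where $x$ is uniform in $\rho$ and $V$ is an independent $p$-random subset of $\rho^*$. A family of subcubes is *hereditary* if it contains all subcubes of its members.

The next definition depends on a parameter $\lambda\in(0,1)$, which is chosen in Section 4.

**Definition 2.1** *Let $\sigma\subseteq\rho$ be subcubes with $g\equiv1$ on $\sigma$. We say that $\sigma$ is $(L,H)$-tame for $g$ in $\rho$ if both of the following hold.*

*(T1) There is a set $Y$ of at most $H$ variables, disjoint from $\sigma^*$, such that $g\equiv 1$ on $\sigma+(\rho^*\setminus Y)$.*

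*(T2) There are a set $S$ of at most $L$ variables and a family $\mathcal B$ of subsets of $\rho^*\setminus\sigma^*$ with $\sum_{B\in\mathcal B}\lambda^{|B|}\le 1/2$, such that $g\equiv1$ on $\sigma+V$ whenever $V\subseteq\rho^*\setminus S$ contains no member of $\mathcal B$.*

*A subcube $\rho'\subseteq\rho$ is $(L,H)$-good for $g$ in $\rho$ if every $\sigma\subseteq\rho'$ on which $g\equiv 1$ is $(L,H)$-tame for $g$ in $\rho$.*

Goodness is preserved when $\rho'$ and $\rho$ are replaced by subcubes, provided the first remains inside the second. For a literal, every subcube is $(1,1)$-good. We will need to control $L$ precisely, but $H$ only up to a constant factor.

**Theorem 2.2** [11] *There is a constant $K_0$ with the following property. Let $\mathcal U$ be an increasing family of subsets of a finite set, with minimal members of size at most $\ell$, where $\ell\ge2$. Suppose there is no family $\mathcal B$ with $\sum_{B\in\mathcal B}\lambda^{|B|}\le1/2$ such that every member of $\mathcal U$ contains a member of $\mathcal B$. If $K_0\lambda\log\ell\le q\le1$, then a $q$-random set lies in $\mathcal U$ with probability at least $1/2$.*

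### 2.2 Fourier transforms

Let $\chi_\alpha(x)=(-1)^{\sum_{v\in\alpha}x_v}$, $\hat f_\alpha=E[f\chi_\alpha]$ and
$$F(f,t)=\sum_{|\alpha|\ge t}\hat f_\alpha^2 .$$
For a set $T$ of variables define
$$\partial_Tg(x)=E_{y\in x+T}[\chi_T(y)g(y)]=\sum_{\alpha\supseteq T}\hat g_\alpha\chi_{\alpha\setminus T}(x).$$
The quantity we estimate is
$$\Theta_\eta(g,\rho)=\sum_{T\subseteq\rho^*}\eta^{|T|}\,E_{x\in\rho}|\partial_Tg(x)|.$$
We omit $\rho$ when it is the whole cube.

**Lemma 2.3** *Let $g$ take the values $0$ and $1$, and let $0<\eta\le1$.*

1. *If $\rho'\sim R_p(\rho)$, then $E\,\Theta_\eta(g,\rho')=\Theta_{p\eta}(g,\rho)$.*
2. *If $Z$ is a set of variables and $b$ is the part on $Z$ of a uniform point of $\rho$, then $\Theta_\eta(g,\rho)\le 2^{|Z\cap\rho^*|}E_b\,\Theta_\eta(g,\rho[b])$.*
3. *Both $F(g,t)$ and every $|\hat g_\alpha|$ with $|\alpha|\ge t$ are at most $(1+\eta)^{-t}\Theta_\eta(g)$.*

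**Proof:** For part 1, a set $T\subseteq \rho^*$ is free in $\rho'$ with probability $p^{|T|}$. Conditioned on this, a uniform point of $\rho'$ is uniform in $\rho$.

For part 2, $\partial_Tg(x)$ is an average of the numbers $\pm\partial_{T\setminus Z}g(y)$ over $y\in x+(T\cap Z)$. Hence $E_{x\in\rho}|\partial_Tg|\le E_{x\in\rho}|\partial_{T\setminus Z}g|$. Summing over the choices of $T\cap Z$ gives the factor $(1+\eta)^{|Z\cap\rho^*|}$.

For part 3, Plancherel's equality and $|\partial_Tg|\le1$ give
$$\sum_\alpha(1+\eta)^{|\alpha|}\hat g_\alpha^2=\sum_T\eta^{|T|}E[(\partial_Tg)^2]\le\Theta_\eta(g).$$
Also $|\hat g_\alpha|\le E|\partial_Tg|$ for each $T\subseteq\alpha$, so $(1+\eta)^{|\alpha|}|\hat g_\alpha|\le\Theta_\eta(g)$. ■

## 3 Small certificates

We begin with the top gate, assuming that its children are already under control.

**Theorem 3.1** *Let $g$ be as in (1). Let $\mathcal F$ be a hereditary family of subcubes of $\omega$, each of which is $(L,H)$-good in $\omega$ for every child of $g$. Suppose that $\epsilon=p\eta$ satisfies $2\epsilon\le\lambda$ and $(1+\epsilon)^L+\epsilon/\lambda<2$. Then*
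$$E_{\rho\sim R_p(\omega)}\bigl[1_{\mathcal F}(\rho)\,\Theta_\eta(g,\rho)\bigr]\le1 .$$

**Remark 3.2** *For a CNF of width $L$ we may take every $\mathcal B$ empty, and the term $\epsilon/\lambda$ is not needed. The proof then gives $\Theta_\epsilon(g)\le1$ whenever $(1+\epsilon)^L\le2$.*

**Proof:** All sets of variables below are subsets of $\omega^*$. Since $\mathcal F$ is hereditary, the expectation is at most
$$\sum_T\epsilon^{|T|}E_{x\in\omega}\bigl[1_{\mathcal F}(x+T)\,|\partial_Tg(x)|\bigr]. \tag{2}$$

For $y\in\omega$, let $\Phi_y(V)=0$ if some child is identically 1 on $y+V$, and let $\Phi_y(V)=1$ otherwise. For disjoint $A$ and $T$ put
$$c_y(A,T)=\sum_{V\subseteq T}(-1)^{|T\setminus V|}\Phi_y(A\cup V).$$
We have $\Phi_y(\emptyset)=g(y)$. For nonempty $V\subseteq T$ the value $\Phi_y(V)$ does not depend on the coordinates of $y$ in $V$, so it is orthogonal to $\chi_T$ on $x+T$. It follows that
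$$|\partial_Tg(x)|=\bigl|E_{y\in x+T}[\chi_T(y)c_y(\emptyset,T)]\bigr|\le E_{y\in x+T}|c_y(\emptyset,T)|.$$

Fix $y$, drop it from the notation, and define
$$N(A)=\sum_{T:\,T\cap A=\emptyset}\epsilon^{|T|}\,1_{\mathcal F}(y+(A\cup T))\,|c(A,T)|,\qquad N^*=\max_AN(A).$$
Then (2) is at most the average of $N(\emptyset)$ over $y$, so it suffices to prove $N^*\le1$.

If $y+A\notin\mathcal F$, then $N(A)=0$. If $\Phi(A)=1$, then $\Phi$ is 1 on all supersets of $A$. In that case only $T=\emptyset$ contributes, and $N(A)\le1$.

Otherwise $y+A$ is tame for some child. Take $S$ and $\mathcal B$ from (T2). If $T$ contains some $B\in\mathcal B$, we use
$$c(A,T)=\sum_{U\subseteq B}(-1)^{|B\setminus U|}c(A\cup U,T\setminus B).$$
Since $\mathcal F$ is hereditary, these sets $T$ contribute at most
$$\sum_{B\in\mathcal B}(2\epsilon)^{|B|}N^*\le(\epsilon/\lambda)N^*.$$

If $T$ contains no member of $\mathcal B$, then $\Phi(A\cup V)=0$ for all $V\subseteq T\setminus S$. Inclusion–exclusion for the condition $V\cap S\neq\emptyset$ gives
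$$c(A,T)=\sum_{\emptyset\ne U\subseteq T\cap S}(-1)^{|U|+1}c(A\cup U,T\setminus U).$$
These sets $T$ contribute at most $((1+\epsilon)^L-1)N^*$.

Thus $N^*\le\max(1,\beta N^*)$, where $\beta=(1+\epsilon)^L-1+\epsilon/\lambda<1$. Hence $N^*\le 1$. ■

## 4 Unrestricted circuits

This is our main theorem.

**Theorem 4.1** *For every $d\ge2$ and $\delta>0$ there is a $k_0$ such that the following holds. Let $f$, with values $\pm1$, be computed by a circuit of depth $d$ and size $M$. Let $t\ge1$ and $k=\max(k_0,\log(M/t))$. Then*

1. *$F(f,t)\le4\cdot2^{-(1-\delta)t/k^{d-1}}$.*
2. *$|\hat f_\alpha|\le2\cdot2^{-(1-\delta)t/k^{d-1}}$ whenever $|\alpha|\ge t$.*

It follows from a statement that does not mention $t$.

**Theorem 4.2** *Let $d\ge2$ and $0<\delta<1$, and let $k$ be an integer that is sufficiently large in terms of $d$ and $\delta$. Let $g$ be the output gate of a circuit of depth $d$ and size $M$, and let $\epsilon=(1-\delta)\ln2/k^{d-1}$. Then*
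$$\Theta_\epsilon(g)\le\exp(2dM2^{-k}).$$

**Proof of Theorem 4.1:** We may assume $\delta<1$. We have $f=\pm(1-2g)$, where $g$ is the output gate. Apply Theorem 4.2 with $\delta/2$ and $k'=\lceil k+d\log k\rceil$. Since $M\le t2^k$, we get $\Theta_\epsilon(g)\le\exp(2dt/k^d)$. As $k\to\infty$,
$$\log(1+\epsilon)=(1-\delta/2-o(1))/k^{d-1}.$$
For $k_0$ large, both claims now follow from part 3 of Lemma 2.3. ■

From now on $\lambda=k^{-0.95}$. Let $G(\rho,\rho')$ be a nonnegative function of pairs $\rho'\subseteq\rho$. We call it *splittable* if, for every set $Z$ of variables,
$$G(\rho,\rho')\le2^{|Z\cap\rho'^*|}\,E_b\,G(\rho[b],\rho'[b]), \tag{3}$$
where $b$ is the part on $Z$ of a uniform point of $\rho'$.

The following lemma takes the place of the switching lemma. It says that the restrictions on which a gate fails to be good carry only a small share of any splittable function.

**Lemma 4.3** *For all integers $w\ge2$ and $a\ge1$ there is an integer $a'\ge 1$ such that the following holds for all $k$ that are sufficiently large in terms of $w$ and $a$.*

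*Let $L\ge k$, $p=w/L$ and $p'\le1/k$. Let $\mathcal F$ be a nonempty hereditary family of subcubes of $\omega$. Let $g$ be a $0/1$ function such that every point $x\in\mathcal F$ with $g(x)=0$ is $(L,ak)$-tame for $1-g$ in $\omega$.*

*Draw $\rho\sim R_p(\omega)$ and then $\rho'\sim R_{p'}(\rho)$. Let $G$ be splittable, and let $\Gamma$ be the maximum of $E[G\mid\rho\in\mathcal E]$ over nonempty hereditary $\mathcal E\subseteq\mathcal F$. Then*
$$E\bigl[G\cdot1\{\rho'\text{ is not }((w+5)k,a'k)\text{-good for }g\text{ in }\rho\}\bigm|\rho\in\mathcal F\bigr]\le2^{-k}\Gamma .$$

**Proof of Theorem 4.2:** Let $w$ be a large integer depending on $d$ and $\delta$. Put $L_1=k+6w$ and $a_1=2$. For $l\ge2$ put $L_l=(w+5)k$, and let $a_l$ be the constant $a'$ that Lemma 4.3 gives for $w$ and $a_{l-1}$. Define
$$p_l=w/L_l,\qquad\eta_{d-1}=(1-1/w)\ln2/w,\qquad\eta_{l-1}=p_l\eta_l .$$
For $w$ large, and then $k$ large,
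$$\eta_0=\frac{(1-1/w)\ln2}{k+6w}\left(\frac{w}{(w+5)k}\right)^{d-2}\ge\epsilon .$$

For $1\le l\le d-1$, let $\mathcal F_l(\omega)$ be the hereditary family of subcubes that are $(L_l,a_lk)$-good in $\omega$ for all gates of depth at most $l$. Put
$$\Lambda_l=\max_\omega E_{\rho\sim R_{p_l}(\omega)}\bigl[1_{\mathcal F_l(\omega)}(\rho)\,\Theta_{\eta_l}(g,\rho)\bigr],\qquad\Lambda_0=\Theta_{\eta_0}(g).$$
We have $p_{d-1}\eta_{d-1}=(1-1/w)\ln2/L_{d-1}$. Theorem 3.1 therefore applies for large $k$ and gives $\Lambda_{d-1}\le1$. It remains to prove
$$\Lambda_l\le(1-2^{-k})^{-M}\Lambda_{l+1}\qquad(0\le l\le d-2). \tag{4}$$

Let $g_1,\dots,g_r$ be the gates of depth at most $l+1$. Let $G_i(\rho,\rho')$ equal $\Theta_{\eta_{l+1}}(g,\rho')$ if $\rho'$ is $(L_{l+1},a_{l+1}k)$-good in $\rho$ for each of $g_1,\dots,g_i$, and let it be 0 otherwise. Each $G_i$ is splittable, by part 2 of Lemma 2.3 and the remark after Definition 2.1. Throughout, $\rho'\sim R_{p_{l+1}}(\rho)$.

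*The case $l\ge1$.* Take $\omega$ attaining $\Lambda_l$. We may assume that $\mathcal F_l(\omega)$ is nonempty. Draw $\rho\sim R_{p_l}(\omega)$, and let $\Gamma_i$ be the maximum of $E[G_i\mid\rho\in\mathcal E]$ over nonempty hereditary $\mathcal E\subseteq\mathcal F_l(\omega)$. Part 1 of Lemma 2.3 gives $\Lambda_l\le\Gamma_0$, and by definition $\Gamma_r\le\Lambda_{l+1}$.

A point of $\mathcal F_l(\omega)$ at which $g_i=0$ is tame for some child of $g_i$, and hence for $1-g_i$. Apply Lemma 4.3 to $g_i$, the function $G_{i-1}$, and a family attaining $\Gamma_{i-1}$. This gives
$$\Gamma_{i-1}\le\Gamma_i+2^{-k}\Gamma_{i-1}. \tag{5}$$
Since $r\le M$, (4) follows.

*The case $l=0$.* Let $\Gamma_i=\max_\rho E_{\rho'}G_i(\rho,\rho')$. Then $\Lambda_0\le\Gamma_0$ and $\Gamma_r=\Lambda_1$, so again it suffices to prove (5).

Fix $\rho$. The gate $g_i$ is a conjunction of literals. If it vanishes on $\rho$, every $\rho'$ is good for it. The same holds if it involves at most $L_1$ variables of $\rho^*$, since we can take these variables as both $Y$ and $S$.

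Otherwise let $Z$ consist of $L_1$ such variables. If $\rho'$ is not good, it falsifies none of the corresponding literals. By (3), the contribution of these $\rho'$ to $E\,G_{i-1}$ is at most
$$(2p_1+\tfrac12)^{L_1}\Gamma_{i-1}\le2^{-L_1}e^{4w}\Gamma_{i-1}\le2^{-k}\Gamma_{i-1}.$$
This proves (5). ■

## 5 Proof of the switching lemma

We now prove Lemma 4.3. We design a procedure that reads few variables and raises an alarm with probability somewhat below $2^{-k}$. A subcube that is not tame will set off the alarm with probability $2^{-o(k)}$. Because few variables are read, (3) then lets us charge each alarm to $\Gamma$.

We may assume that $\omega$ is the whole cube. Implicit constants depend only on $w$ and $a$. Put
$$q=k^{-0.9},\qquad m=\lceil4q(w+4)k\rceil=O(k^{0.1}).$$
List, in a fixed order, all non-tautological clauses of width at most $ak$ that are implied by $g$. By (T1), their conjunction equals $g$ on every subcube in $\mathcal F$.

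### 5.1 The procedure

Given $\rho\in\mathcal F$, choose a uniform point $y\in\rho$ and independent $q$-random subsets $V_0,\dots,V_m$ of $\rho^*$. The *label* of $v\in\rho^*$ consists of $y_v$ and the information on which $V_c$ contain $v$. To *query* $v$ is to read its label. Literals are called true or false according to $y$.

A *test* of a set $V$ goes through the clauses in order.

* A clause is *skipped* if it has a true literal whose variable is outside $\rho^*$, or is already queried and outside $V$.
* Otherwise the clause is *opened*, and all its unqueried variables in $\rho^*$ are queried. If it has no true literal on a variable outside $V$, the test stops and fails.

A test that reaches the end of the list passes. Thus the test passes exactly when $g\equiv1$ on $y+V$.

The procedure has three steps.

1. Test $V_0$. Let $Y$ be the set of variables outside $V_0$ that are queried in this test.
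2. Test $V_0\cup V_c$ for $c=1,\dots,m$.
3. Test $V_0\cup V_c\cup\{v\}$ for each $v\in Y$ and $c=1,\dots,m$.

It stops with an *alarm* in any of the following cases.

* **A1.** After a clause is opened in step 1, more than $a'k$ variables have been queried.
* **A2.** After a clause is opened, more than $k^{1.2}$ variables have been queried in total.
* **A3.** At the end, all tests in steps 1 and 2 have passed, and at least $(w+4)k$ variables $v\in Y\setminus\bigcup_cV_c$ have a failed test in step 3.

For large $k$, at most $2k^{1.2}$ variables are ever queried.

A *history* $\tau$ records, up to some moment, which clauses were skipped or opened, which variables were queried, and their labels. Let $Z_\tau$ be the set of queried variables. Let $\mathcal F_\tau$ be the set of $\rho\in\mathcal F$ on which the recorded labels produce $\tau$. We use the following property twice.

$(*)$ *The set $\mathcal F_\tau$ is closed under fixing free variables outside $Z_\tau$.*

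Indeed, such a variable occurs in no opened clause, and fixing it cannot prevent a clause from being skipped. Note also that, conditioned on $\tau$, the restriction $\rho$ is distributed as $R_p$ conditioned on $\mathcal F_\tau$.

### 5.2 Alarms are rare

**Lemma 5.1** *For a suitable constant $a'$, we have $\Pr[\text{alarm}\mid\rho\in\mathcal F]\le2\cdot2^{-k-k/(w+3)}$.*

**Proof:** We first treat A1 and A2. Condition on a history and on the next clause to be opened in the current test. Let $Q$ be the set of variables about to be queried.

Fixing the variables of $Q$ so that their literals in this clause are false preserves the conditioning, by $(*)$, and makes $Q$ empty. For a given set $Q_0$, this map is injective on the restrictions with $Q=Q_0$. Hence
$$\Pr[Q=Q_0]\le\Bigl(\frac{2p}{1-p}\Bigr)^{|Q_0|}\Pr[Q=\emptyset]\le(4w/k)^{|Q_0|}\Pr[Q=\emptyset].$$
The clause has at most $ak$ variables. It follows that $\Pr[Q=\emptyset]\ge\kappa:=e^{-4aw}$ and $E\,2^{|Q|}\le e^{8aw}$. With $\theta=\kappa e^{-8aw}/2$, convexity gives $E\,2^{\theta|Q|}\le1+\kappa/2$.

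Let $N$ be the number of queries still to be made in the current test. We claim that $E\,2^{\theta N}\le2$, conditioned on any history. If no further clause is opened, this is clear. If $Q=\emptyset$, the test fails at once. So by backward induction along the list of clauses, the expectation is at most
$$\Pr[Q=\emptyset]+2\bigl(E\,2^{\theta|Q|}-\Pr[Q=\emptyset]\bigr)\le2 .$$

Take $a'=\lceil3/\theta\rceil$. Then A1 has probability at most $2\cdot2^{-3k}$. There are $O(k^{1.1})$ tests, so A2 has probability at most $2^{O(k^{1.1})-\theta k^{1.2}}\le2^{-3k}$.

For A3, we drop the conditioning on $\mathcal F$ and condition on the sets $V_0,\dots,V_m$. Let $U$ be their union and put $R=\rho^*\setminus U$. Then $y$ is uniform, and $R$ is an independent $p_0$-random subset of the complement of $U$, for some $p_0\le p$.

Let $h(y)=1$ if $g\equiv1$ on $y+(V_0\cup V_c)$ for every $c$, and let $h(y)=0$ otherwise. Let $I$ be the number of $v\in R$ with $h(y^v)=0$. Alarm A3 implies $h(y)=1$ and $I\ge(w+4)k$. By Markov's inequality, it suffices to prove
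$$E\bigl[1_{\mathcal F}(\rho)\,h(y)\,2^{I/(w+3)}\bigr]\le\Pr[\rho\in\mathcal F]. \tag{6}$$

Order $R$ uniformly at random, and let $R_{>v}$ be the set of elements after $v$. Call $v\in R$ *forced* if $h\equiv0$ on $y^v+R_{>v}$, and let $J$ be the number of forced variables. For fixed $\rho$ and a fixed order,
$$E_{y\in\rho}\bigl[h(y)2^J\bigr]\le1. \tag{7}$$
This is the coding argument of [12]. Set the variables of $U$ at random, and then those of $R$ in order. Use a random value unless one of the two values makes $h$ identically 0, and in that case use the other value. A point $y$ with $h(y)=1$ is produced with probability $2^{J-|\rho^*|}$, and (7) follows.

Now fix $y$ with $h(y)=1$ and $y+U\in\mathcal F$. Other points contribute nothing to (6). Define a distribution on sets $R$ by
$$\nu(R)\ \propto\ \Pr[R]\cdot1_{\mathcal F}(y+(U\cup R))\cdot2^{I/(w+3)} .$$
Since $\mathcal F$ is hereditary, adding one element to $R$ multiplies $\nu(R)$ by at most $2^{1/(w+3)}p/(1-p)$. For large $k$ this is at most $\bar p:=(w+1)/L$. Consequently
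$$\nu(B\subseteq R\mid v\in R)\le\bar p^{\,|B|}\qquad\text{whenever }v\notin B. \tag{8}$$

Consider a variable $v$ with $h(y^v)=0$ and $\nu(v\in R)>0$. Choose $c$ and a point $x\in y^v+(V_0\cup V_c)$ with $g(x)=0$, in a way that does not depend on $R$. This point belongs to $\mathcal F$, so it is tame for $1-g$. Take $S$ and $\mathcal B$ from (T2).

If $R_{>v}$ avoids $S$ and contains no member of $\mathcal B$, then $g\equiv0$ on $x+R_{>v}$, and so $v$ is forced. Condition on $v\in R$. By (8) and Jensen's inequality, $R_{>v}$ avoids $S$ with probability
$$E_\nu\,\frac1{1+|(R\cap S)\setminus\{v\}|}\ge\frac1{1+\bar pL}=\frac1{w+2}.$$
By (8) again, $R_{>v}$ contains a member of $\mathcal B$ with probability at most $\bar p/\lambda=o(1)$. Hence $v$ is forced with probability at least $1/(w+3)$.

Summing over $v$ gives $E_\nu[J-I/(w+3)]\ge0$, and therefore $E_\nu\,2^{J-I/(w+3)}\ge1$. By the definition of $\nu$, this says that for our fixed $y$,
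$$E\bigl[1_{\mathcal F}(\rho)\,2^{I/(w+3)}\bigr]\le E\bigl[1_{\mathcal F}(\rho)\,2^J\bigr].$$
Multiply by $h(y)$, average over $y$, and use (7). This proves (6). ■

### 5.3 Subcubes that are not tame cause alarms

**Lemma 5.2** *Fix $\rho\in\mathcal F$, $y$ and $V_0$. Suppose that $g\equiv1$ on $\sigma=y+V_0$, and that $\sigma$ is not $((w+5)k,a'k)$-tame for $g$ in $\rho$. Then, over the choice of $V_1,\dots,V_m$, there is an alarm with probability at least $\pi=2^{-O(k^{0.2})}$.*

**Proof:** The course of step 1 does not depend on $V_1,\dots,V_m$. If it raises an alarm, we are done. Otherwise $|Y|\le a'k$, and every clause has a true literal on a variable that is in $Y$ or outside $\rho^*$. So (T1) holds with this $Y$, and (T2) must fail.

Call $V\subseteq\rho^*$ *safe* if $g\equiv1$ on $\sigma+V$. Sets disjoint from $Y$ are safe. A minimal unsafe set is contained in the variables of one clause, so it has size at most $ak$. A safe set $V$ *blocks* $v$ if $V\cup\{v\}$ is unsafe.

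*Claim.* Let $S\subseteq Y$ with $|S|\le(w+5)k$, and let $V$ be a $q$-random subset of $\rho^*$. With probability at least $\frac18(1-q)^{a'k}$, the set $V$ is safe, avoids $S$, satisfies $|V\cap Y|\le8qa'k$, and blocks at least $1/(4q)$ variables of $Y\setminus S$.

To prove the claim, apply Theorem 2.2 to the unsafe subsets of $\rho^*\setminus(S\cup V_0)$. Its hypotheses hold because (T2) fails and $q/\lambda=k^{0.05}$. So $V\setminus S$ is unsafe with probability at least $1/2$.

Reveal $V\setminus Y$, and then reveal the variables of $Y\setminus S$ one at a time. Let $V'$ be the part of $V$ revealed so far, which is initially safe. Stop with *failure* as soon as $V'$ is unsafe. Stop with *success* as soon as $V'$ is safe and blocks at least $1/(4q)$ variables of $Y\setminus S$.

Failure requires that some variable is blocked when it is revealed and turns out to be in $V$. Blocked variables stay blocked as $V'$ grows, so fewer than $1/(4q)$ variables are blocked when they are revealed. Failure therefore has probability at most $1/4$. The process always stops if $V\setminus S$ is unsafe, so success has probability at least $1/4$.

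By Markov's inequality, success with $|V'\cap Y|\le8qa'k$ has probability at least $1/8$. Conditioned on this, all unrevealed variables of $Y$, including those of $S$, are outside $V$ with probability at least $(1-q)^{a'k}$. In that case $V=V'$, and the claim follows.

Now choose $V_1,\dots,V_m$ in turn, and collect blocked variables. While fewer than $(w+4)k$ have been collected, apply the claim to $V_c$. Let $S$ consist of the collected variables together with $Y\cap(V_1\cup\dots\cup V_{c-1})$. This is allowed, since $8mqa'k=O(k^{0.2})\le k$. Collect the variables of $Y\setminus S$ that $V_c$ blocks. Once enough have been collected, require only that the remaining sets $V_c$ avoid $Y$.

All these requirements are met with probability at least $\bigl(\frac18(1-q)^{a'k}\bigr)^m=2^{-O(k^{0.2})}$. When they are, every $V_c$ is safe and at least $m/(4q)\ge(w+4)k$ variables would be collected in $m$ rounds, so the target is reached. No collected variable lies in any $V_c$. Hence A2 or A3 occurs. ■

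### 5.4 Charging the alarms

Let $\tau$ range over the complete histories that end in an alarm. Write $Z=Z_\tau$, and let $W$ be the set of variables of $Z$ recorded as lying in $V_0$. Let $\mu_\tau$ be the probability that $V_1,\dots,V_m$ have the recorded intersections with $Z$. Then
$$\Pr[\text{alarm and }\rho\in\mathcal F]=\sum_\tau\Pr[\rho\in\mathcal F_\tau]\;\mu_\tau\,2^{-|Z|}q^{|W|}(1-q)^{|Z\setminus W|}. \tag{9}$$

Say that $\rho'$ *fits* $\tau$ if $W\subseteq\rho'^*$ and every variable of $Z$ fixed by $\rho'$ has its recorded value.

Suppose that $\rho\in\mathcal F$ and that $\rho'$ is not good. Choose a subcube $y+V_0\subseteq\rho'$ on which $g\equiv 1$ and which is not tame. Then $\rho'$ fits every history that can arise from this $y$ and $V_0$. Lemma 5.2 therefore gives
$$1_{\mathcal F}(\rho)\cdot1\{\rho'\text{ is not good}\}\le\pi^{-1}\sum_\tau\mu_\tau\,1_{\mathcal F_\tau}(\rho)\,1\{\rho'\text{ fits }\tau\}. \tag{10}$$

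Fix $\tau$, condition on $\rho\in\mathcal F_\tau$, and apply (3) with the set $Z$. For each $b\in\{0,1\}^Z$, the family $\mathcal E=\{\rho[b]:\rho\in\mathcal F_\tau\}$ is contained in $\mathcal F$, and it is hereditary by $(*)$.

Given $b$ and the part of $\rho'$ on $Z$, the pair $(\rho[b],\rho'[b])$ is distributed as the original pair conditioned on its first member lying in $\mathcal E$. The conditional expectation of $G(\rho[b],\rho'[b])$ is thus at most $\Gamma$. Hence
$$
\begin{aligned}
E\bigl[G\cdot1\{\rho'\text{ fits }\tau\}\bigm|\rho\in\mathcal F_\tau\bigr]
&\le\Gamma\cdot E\bigl[2^{|Z\cap\rho'^*|}1\{\rho'\text{ fits }\tau\}\bigm|\rho\in\mathcal F_\tau\bigr]\\
&\le\Gamma\,(2p')^{|W|}(2p'+\tfrac12)^{|Z\setminus W|}\\
&\le\Gamma\,2^{-|Z|}q^{|W|}(1+q)^{|Z\setminus W|},
\end{aligned}
$$
where the last step uses $4p'\le q$.

Multiply (10) by $G$, take expectations, and compare with (9). The left-hand side in Lemma 4.3 is at most
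$$\pi^{-1}\Bigl(\frac{1+q}{1-q}\Bigr)^{2k^{1.2}}\Pr[\text{alarm}\mid\rho\in\mathcal F]\;\Gamma\ \le\ 2^{O(k^{0.3})}\,2^{-k-k/(w+3)}\,\Gamma ,$$
by Lemma 5.1. For large $k$ this is at most $2^{-k}\Gamma$, which proves Lemma 4.3. ■

## 6 Circuits correlating with parity

To see how much room is left, we use the folklore circuits recalled in [4] and keep track of the constants.

**Proposition 6.1** *Let $d,k\ge2$, $K=k^{d-1}$ and $t\ge K$ be integers, and put $j=\lceil t/(3K)\rceil$. Among the $\pm1$ functions computed in depth $d$ and size at most $6t2^k$ there are*

1. *a function of $t$ variables with $|\hat f_{[t]}|\ge2^{-t/K}$, and*
2. *a function with $F(f,t)\ge27^{-j}/(j+1)$.*

**Proof:** The parity of at most $K$ variables is computed by a tree with $d-1$ levels of parity nodes of fanin at most $k$. The tree has at most $K$ nodes. For each node, create one gate for each assignment to its inputs. At the root level these gates are clauses, at the next level terms, and so on alternately.

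Either value of a node is a conjunction of its clauses or a disjunction of its terms, and this operation merges into the gates of the parent. So the statement that $m$ disjoint blocks all have even parity has a circuit of depth $d$ and size at most $mK2^k+1$. Its $\pm1$ version has a coefficient of absolute value $2^{1-m}$ on every nonempty union of blocks.

For part 1, split $t$ variables into $m=\lceil t/K\rceil$ blocks of size at most $K$. For part 2, take $m=4j$ blocks of size $K$. Then
$$F(f,t)\ge4\binom{4j}{3j}4^{-4j}\ge\frac{4\cdot27^{-j}}{4j+1},$$
because $\binom{4j}{3j}3^{3j}4^{-4j}$ is the largest of $4j+1$ binomial probabilities. In both cases $mK\le16t/3$, which gives the size bound. ■

Fix $d$, put $u=t/\log^{d-1}(M/t)$, and let $M/t$ and $u$ tend to infinity. Combine Theorem 4.1 with Proposition 6.1 for $k=\lfloor\log(M/(6t))\rfloor$. For circuits of depth $d$ and size $M$ we obtain the following.

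* The largest possible Fourier coefficient on a set of size at least $t$ is $2^{-(1+o(1))u}$. So is the largest possible correlation with the parity of $t$ variables.
* The largest possible value of $F(f,t)$ lies between $3^{-(1+o(1))u}$ and $2^{-(1-o(1))u}$.

If instead $M=O(t)$ and $t\to\infty$, the largest value of $F(f,t)$ is $2^{-\Theta(t)}$. Here the lower bound comes from a single $\wedge$-gate on $4\lceil t/3\rceil$ variables. Whether the correct base for $F(f,t)$ is 3 remains open, even for $d=2$.
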